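# Learning Normal-Form Correlated Equilibria of Markov Games without the Curse of Multi-Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

General-sum Markov games can be learned without the "curse of multi-agents", the exponential growth of sample complexity in the number of agents $m$. So far this is known only for equilibria in which no agent sees its future recommendations. Aumann's correlated equilibrium of the game, called the normal-form correlated equilibrium (NFCE), shows each agent its entire policy before play starts. Known algorithms for NFCE are exponential in $m$.

We prove that the curse can be avoided for NFCE as well. With $S$ states, horizon $H$, and at most $A$ actions per agent, an $\epsilon$-NFCE can be learned online from
$$\mathrm{poly}(S,\log m)\cdot (AH/\epsilon)^{O(A\log^2(AH/\epsilon))}$$
episodes. For bounded $A$, this is polylogarithmic in $m$ and quasi-polynomial in $H/\epsilon$. Once $m\ge\tilde\Omega(H^2/\epsilon)$, polynomial time and $\tilde O(H^6S^2A^2\epsilon^{-2})$ samples suffice. In contrast, Markov recommendations that are independent across states, as used in earlier work, require $2^{\Omega(m)}$ episodes. Our main tool is a composition theorem, proved with the Markov chain tree theorem, that makes backward induction valid for arbitrary correlated equilibria of the subgames.

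## 1 Introduction

A Markov game with $m$ agents has up to $A^m$ joint actions at each state. A central question in multi-agent reinforcement learning is which forms of stable behavior can be learned without trying most of them.

For Nash equilibria, exponentially many samples are necessary (Rubinstein, 2016). For several correlated notions they are not. V-learning avoids the curse in tabular games (Jin et al., 2021; Song et al., 2022), and later work made the output Markov (Daskalakis et al., 2023; Cui et al., 2023; Wang et al., 2023). Dai, Cui and Du (2024) learn a Markov coarse correlated equilibrium (CCE) under independent linear function approximation, at rate $\epsilon^{-2}$ and with logarithmic dependence on $A$.

All these guarantees restrict what a deviating agent knows. In a CCE it sees no recommendation. In a Markov correlated equilibrium (CE) it sees one action at a time, so a mediator must keep future actions secret throughout play. The original notion of Aumann (1974) needs no such mediator. Each agent is handed a complete policy, may inspect all of it, and still prefers to follow it. This is the **normal-form correlated equilibrium** (NFCE). It is the relevant guarantee when policies are trained jointly and then handed to self-interested owners.

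The available methods for NFCE all suffer from the curse. One can learn a Nash equilibrium, using a number of samples proportional to $A^m$ (Liu et al., 2021). For a known game, Anagnostides et al. (2026a) compute an NFCE in time $S(AH/\epsilon)^{O(m)}$. Their recommendations are independent across states, and they prove that finding such an NFCE is PPAD-hard with many agents, already for two actions and $\epsilon=\Theta(1/m)$. This suggests that the curse might be the price of showing agents their policies.

We show that it is not. To our knowledge, the following are the first NFCE guarantees that are subexponential in $m$, even for constant $A$, $H$ and $\epsilon$.

| Result | Regime | Episodes for an $\epsilon$-NFCE |
|---|---|---|
| **Theorem 5.2 (main)** | all $m$ | $\mathrm{poly}(S,\log m)\,(AH/\epsilon)^{O(A\log^2(AH/\epsilon))}$ |
| Theorem 5.1 | $m\ge\tilde\Omega(H^2/\epsilon)$ | $\tilde O(H^6S^2A^2\epsilon^{-2})$, in polynomial time |
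| Proposition 5.3 | state-independent Markov output | $2^{\Omega(m)}$ are necessary |

The lower bound holds with bounded $A$ and $H$ and with $\epsilon=\Theta(1/m)$. On those games our algorithm uses $2^{O(\log^3m)}$ episodes.

Two limitations remain when $m$ is below the threshold of Theorem 5.1. The bound is not fully polynomial, since $A$ appears in its exponent. It also controls samples only, and the algorithm is not computationally efficient there.

### 1.1 Key Insights and Technical Overview

Backward induction fails for NFCE. An agent's recommendation in a later subgame tells it how good that subgame will be, so it may want to change its present action. If it does, reaching the subgame reveals something about that recommendation, which destroys the equilibrium there. Anagnostides et al. (2026a) prevent this by making an agent's conditional value independent of its recommendation, and that requirement is the source of their hardness result. We work without it, using three ideas.

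1. **Subgame equilibria compose.** We attach a separate continuation to every joint action, and show an agent only the continuations consistent with its own recommended action. In the dual linear program, a deviation defines a Markov chain on the agent's actions. The rates out of action $b$ depend only on what is shown together with $b$. By the Markov chain tree theorem, the *unnormalized* stationary weight of $b$ does not involve these rates. Such weights therefore cancel the deviation without disturbing anyone's beliefs in the subgame that is reached.

2. **Few joint actions suffice.** The composition could use all $A^m$ joint actions. However, when play is spread over many joint actions, foreknowledge of the continuations averages out and is harmless. We show that one can either find a spread CE, or find a small Hamming ball that contains a response to every deviation.

3. **Many agents supply their own noise.** If every agent trembles slightly, the joint action becomes spread once $m$ is large. In that regime NFCE reduces to Markov CE.

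### 1.2 Related Work

**Breaking the Curse in Markov Games.** Cui et al. (2023) learn a Markov CE from $\tilde O(H^6S^2A^2\epsilon^{-2})$ samples, and we use their algorithm as a black box. Function approximation is treated by Cui et al. (2023), Wang et al. (2023), Dai et al. (2024) and Fan et al. (2024). Foster et al. (2023) show that no-regret learning against history-dependent deviations needs exponentially many episodes in $m$. The swap-regret reductions of Dagan et al. (2024) and Peng and Rubinstein (2024) start from a no-regret learner, so they do not yield our result.

**Normal-Form Correlation.** The complexity of CE in games with exponentially many strategies was raised by Papadimitriou and Roughgarden (2008) and by von Stengel and Forges (2008). Hardness under support bounds is now known for polytope games and extensive-form games (Anagnostides et al., 2026b; Cheval et al., 2026). The closest work is Anagnostides et al. (2026a), whose definition of NFCE we use. Cheap talk is known to let pre-play correlation replace an active mediator (see Heller et al., 2012). Theorem 5.1 is in that spirit, although our agents have no message channel.

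**Techniques.** Answering a dual solution by stationary distributions is due to Hart and Schmeidler (1989). The tree theorem (see Anantharam and Tsoucas, 1989) was used in swap-regret analysis by Anagnostides et al. (2022). Our reduction from episodes to queries follows the known-state method of Brafman and Tennenholtz (2002) and Daskalakis et al. (2023).

## 2 Preliminaries

**Markov Games.** There are $m\ge2$ agents and $S$ states, divided into layers $\mathcal S_1,\dots,\mathcal S_H$ and followed by a terminal state. Agent $i$ has an action set $\mathcal A^i$ with $2\le|\mathcal A^i|\le A$, and $\mathcal A=\prod_i\mathcal A^i$. At state $s$, the joint action $a$ gives agent $i$ a deterministic loss $\ell^i(s,a)\in[0,1]$, and the next state is drawn from $\mathbb P(\cdot\mid s,a)$. Two joint actions are *neighbors* if they differ for at most one agent.

The learner knows neither $\ell$ nor $\mathbb P$. In each episode it directs all agents from the initial state $s_1$ and observes the states and losses. As an intermediate tool we use *queries*: a query to $(s,a)$ returns all losses and $\mathbb P(\cdot\mid s,a)$ exactly. Throughout, $\epsilon\in(0,1]$.

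**Plans and NFCE.** A history lists the states and joint actions so far. A *plan* of agent $i$ from state $s$ assigns an action to each history starting at $s$. Let $L^i_s(\pi)\in[0,H]$ be the expected total loss under a profile $\pi$ of plans. For a distribution $\mu$ over such profiles, define
$$v^i_\mu(\pi^i)=\min_{\xi}\mathbb E_\mu\big[L^i_s(\xi,\pi^{-i})\mid\pi^i\big],\qquad \mathrm{Gap}(\mu)=\max_i\mathbb E_\mu\big[L^i_s(\pi)-v^i_\mu(\pi^i)\big],$$
where $\xi$ ranges over the plans of agent $i$. An **$\epsilon$-NFCE** is a distribution over plan profiles from $s_1$ with $\mathrm{Gap}(\mu)\le\epsilon$.

**Markov CE.** A Markov joint policy $\sigma$ assigns a distribution on $\mathcal A$ to each state. It is an *$\epsilon$-Markov CE* if no agent gains more than $\epsilon$ by replacing each recommended action with a function of that action and the current state.

## 3 The Backward Composition Framework

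### 3.1 The Problem at One State

Fix a state $s$. Suppose every state $s'$ of the next layer already has a distribution $\mu_{s'}$ with $\mathrm{Gap}(\mu_{s'})\le H\epsilon'$.

A *continuation* $\theta=(\theta^1,\dots,\theta^m)$ specifies a plan profile $\theta(s')$ for every such $s'$. Let $\nu=\bigotimes_{s'}\mu_{s'}$, and define the following quantities in $[0,1]$:
$$Q^i(a,\theta)=\frac1H\Big(\ell^i(s,a)+\sum_{s'}\mathbb P(s'\mid s,a)L^i_{s'}(\theta(s'))\Big),$$
$$q^i(a,\theta^i)=\min_\xi\mathbb E_\nu\big[Q^i(a,\xi,\theta^{-i})\mid\theta^i\big],\qquad \bar q^i(a)=\mathbb E_\nu\, q^i(a,\theta^i).$$
Since $\nu$ is a product, the minimum separates over $s'$. Hence
$$\bar q^i(a)=\frac1H\Big(\ell^i(s,a)+\sum_{s'}\mathbb P(s'\mid s,a)\,\mathbb E\, v^i_{\mu_{s'}}\Big),\qquad \mathbb E_\nu Q^i(a,\theta)\le\bar q^i(a)+\epsilon'.\tag{3.1}$$

A *table* $\boldsymbol\theta=(\theta_c)_{c\in\mathcal A}$ holds one continuation $\theta_c\in\operatorname{supp}\nu$ for each joint action $c$. A pair $(a,\boldsymbol\theta)$ defines a plan profile from $s$ as follows:

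- Agent $i$ first plays $a^i$.
- After a joint action $c$ with $c^i=a^i$, it follows $\theta^i_c$.
- After any other joint action, it plays a fixed default action.

Agent $i$'s plan is therefore a function of its *view* $\big(a^i,(\theta^i_c)_{c:\,c^i=a^i}\big)$.

### 3.2 Tree Weights and Sufficient Sets

Fix $\zeta\in(0,1/10]$ and set
$$D=mA^2,\qquad\rho=\zeta/D,\qquad\gamma=\rho^4.$$
A distribution $y$ on $\mathcal A$ is *spread* if $\|y\|_2^2\le\gamma$.

Let $\mathcal I$ be the set of triples $(i,b,b')$ with distinct $b,b'\in\mathcal A^i$, so that $|\mathcal I|\le D$. For losses $u^i:\mathcal A\to[0,1]$, define the gain vector $g_u(a)\in[-1,1]^{\mathcal I}$ by
$$g_u(a)_{i,b,b'}=\mathbb 1[a^i=b]\,\big(u^i(a)-u^i(b',a^{-i})\big).$$
We write $g=g_{\bar q}$ and $g(y)=\mathbb E_{a\sim y}\,g(a)$.

A positive vector $\phi\in\mathbb R^{\mathcal I}$ gives each agent transition rates on its actions. Let $T^i_b(\phi)$ be the sum, over spanning trees of $\mathcal A^i$ directed toward $b$, of the product of the rates on the edges. Put
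$$W_a(\phi)=\prod_iT^i_{a^i}(\phi),\qquad x_\phi(a)=\frac{W_a(\phi)}{\sum_cW_c(\phi)}.$$
Then $x_\phi$ is a product distribution. Lemma F.1 shows that
$$\sum_aW_a(\phi)\,\langle\phi,g_u(a)\rangle=0\quad\text{for every }u.\tag{3.2}$$

**Definition 3.1.** A set $\mathcal E\subseteq\mathcal A$ is *sufficient* if every $\phi\in[\rho,2]^{\mathcal I}$ satisfies at least one of the following:

- **(S1)** $x_\phi(\mathcal E)\ge1-\zeta$.
- **(S2)** Some spread $y$ supported on $\mathcal E$ has $\langle\phi,g(y)\rangle\le\zeta$.

This definition involves only the average continuation losses $\bar q$. Nevertheless, it controls deviations that use a whole plan.

### 3.3 The Composition Theorem

**Theorem 3.2 (Composition).** If $\mathcal E$ is sufficient, then some distribution $\mu_s$ over pairs $(a,\boldsymbol\theta)$ with $a\in\mathcal E$ has $\mathrm{Gap}(\mu_s)\le H(\epsilon'+5\zeta)$.

*Proof Sketch.* By the minimax theorem it suffices to answer one mixed deviation. That deviation defines rates $\phi(\boldsymbol\theta)$. Weighting the pair $(a,\boldsymbol\theta)$ by $W_a$ cancels the deviation and preserves beliefs in the subgame reached. If (S1) holds for most tables, this answer lies almost entirely in $\mathcal E$. Otherwise, a single spread distribution from (S2) serves a set of tables that is not too unlikely, and concentration finishes the argument. Appendix A gives the full proof. ∎

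> **Algorithm 1 (Backward Composition).** For $h=H,\dots,1$ and each $s\in\mathcal S_h$:
> 1. Form $\nu$ from the distributions of the next layer.
> 2. Obtain a sufficient set $\mathcal E_s$ from Algorithm 2, which queries all neighbors of its elements.
> 3. By linear programming, find $\mu_s$ of least gap among distributions over pairs $(a,\boldsymbol\theta)$ with $a\in\mathcal E_s$.
>
> Output $\mu_{s_1}$.

## 4 Finding a Sufficient Set

### 4.1 The Subroutine

By (3.1), querying the neighbors of $a$ reveals $g(a)$. Set
$$\eta=\rho/10,\qquad K=\lceil100\rho^{-2}\ln D\rceil,\qquad\Lambda=\ln(8/\gamma),\qquad R=\lceil18A\Lambda^2\rceil.$$

> **Algorithm 2 (Find-Set).** For $k=1,\dots,K$:
> 1. Let $p_k\in\Delta(\mathcal I)$ be proportional to $\exp\big(\eta\sum_{j<k}g(y_j)\big)$, and put $\phi_k=p_k+\rho^2\mathbf 1$. Call $y$ *acceptable* if it is spread and $\langle\phi_k,g(y)\rangle\le\rho/10$.
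> 2. If $\|x_{\phi_k}\|_2^2\le\gamma/8$, form the empirical distribution of $\lceil8/\gamma\rceil$ samples from $x_{\phi_k}$. Repeat until it is acceptable, and call it $y_k$.
> 3. Otherwise, let $B$ be the Hamming ball of radius $R$ around a most likely joint action of $x_{\phi_k}$, and evaluate $g$ on $B$. If $B$ supports an acceptable distribution, call it $y_k$. If not, **return** $B$.
>
> After $K$ rounds, **return** the union of the supports of $y_1,\dots,y_K$.

**Theorem 4.1.** Algorithm 2 returns a sufficient set and makes $(mA)^{O(A\log^2(mA/\zeta))}$ queries in expectation.

*Proof Sketch.* If all rounds finish, the average of the $y_k$ is a spread approximate CE, so (S2) always holds. Suppose instead that round $k$ returns $B$. Given any $\phi$, move along the segment from $\phi_k$ to $\phi$. Until the stationary distribution becomes spread, it moves slowly and cannot leave $B$. If it never becomes spread, (S1) holds. If it does, its gain is positive under $\phi_k$ and zero under the current point of the segment. Its gain under $\phi$ is then nonpositive, which gives (S2). Appendix B gives the full proof. ∎

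### 4.2 Main Guarantee of Algorithm 1

**Theorem 4.2.** With $\zeta=\epsilon/(10H^2)$, Algorithm 1 outputs an $\epsilon$-NFCE after $S\,(mA)^{O(A\log^2(mAH/\epsilon))}$ queries in expectation. Without query access, an $\epsilon$-NFCE can be learned with probability at least $2/3$ from
$$\mathrm{poly}(S)\cdot(mA)^{O(A\log^2(mAH/\epsilon))}$$
episodes.

The proof is in Appendix C.

## 5 Many Agents and the Overall Guarantee

For a game $M$, let $M_\alpha$ be the game in which each chosen action is independently replaced, with probability $\alpha$, by a uniformly random one. One episode of $M$ simulates one episode of $M_\alpha$.

For a Markov joint policy $\sigma$, let $\mu[\sigma]$ be the distribution over plan profiles that draws a joint action from $\sigma(\cdot\mid s)$ independently at **every history** ending in $s$. It is described by $\sigma$, and its entries can be sampled on demand.

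**Theorem 5.1.** Let $\alpha=\epsilon/(3H^2)$, and suppose
$$m\ge m_0:=1+\frac{6H^2}{\epsilon}\ln\frac{9H^4A}{\epsilon^2}.$$
Take any $(\epsilon/3)$-Markov CE of $M_\alpha$, and let $\sigma$ be the Markov joint policy of the actions it actually executes. Then $\mu[\sigma]$ is an $\epsilon$-NFCE of $M$.

Cui et al. (2023) learn an $\epsilon$-Markov CE of any tabular game, with random losses allowed. Their algorithm runs in polynomial time, uses $\tilde O(H^6S^2A^2\epsilon^{-2})$ samples, and succeeds with probability at least $2/3$. By Theorem 5.1, the same holds for NFCE when $m\ge m_0$.

The reduction does not depend on the number of states. Whenever $M_\alpha$ satisfies their $d$-dimensional independent linear assumption, their bound $\tilde O(m^4H^{10}d^4A\epsilon^{-4})$ also carries over to NFCE.

Using Theorem 5.1 for $m\ge m_0$ and Theorem 4.2 otherwise gives our main result.

**Theorem 5.2 (Main Theorem).** There is an online algorithm that, in every Markov game, outputs an $\epsilon$-NFCE with probability at least $2/3$ after
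$$\mathrm{poly}(S,\log m)\cdot(AH/\epsilon)^{O(A\log^2(AH/\epsilon))}$$
episodes.

Appendix D proves both theorems. Finally, the richer form of our output cannot be replaced by the form used in earlier work. The next statement is an unconditional counterpart of the hardness theorem of Anagnostides et al. (2026a), and it follows their idea.

**Proposition 5.3.** Suppose the output must consist of Markov plans whose joint actions at different states are independent. Then learning an $\epsilon$-NFCE with probability $2/3$ requires $2^{\Omega(m)}$ episodes, even for $H=3$, $S=O(m)$, $A=O(1)$ and $\epsilon=\Theta(1/m)$.

The proof is in Appendix E.

## 6 Conclusion

Showing agents their whole policies does not bring back the curse of multi-agents. Correlated equilibria of subgames can be composed by tree weights, and for bounded action sets the composition needs only quasi-polynomially many joint actions per state.

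Three questions remain open:

- whether the sample complexity is fully polynomial when $m<m_0$;
- whether the computation can be made efficient in that range;
- what happens when agents cannot observe past joint actions, which our plans rely on.

## References

- Anagnostides, Daskalakis, Farina, Fishelson, Golowich, Sandholm (2022). Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. *STOC*.
- Anagnostides, Daskalakis, Farina, Golowich, Sandholm, Zhang (2026a). Normal-form correlation in Markov games. arXiv:2610.03621.
- Anagnostides, Daskalakis, Farina, Golowich, Sandholm, Zhang (2026b). The complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665.
- Anantharam, Tsoucas (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters*.
- Aumann (1974). Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*.
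- Brafman, Tennenholtz (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*.
- Cheval, Horn, Paul, Shirmohammadi (2026). Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897.
- Cui, Zhang, Du (2023). Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. *COLT*.
- Dagan, Daskalakis, Fishelson, Golowich (2024). From external to swap regret 2.0. *STOC*.
- Dai, Cui, Du (2024). Refined sample complexity for Markov games with independent linear function approximation. *COLT*.
- Daskalakis, Golowich, Zhang (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.
- Fan, Han, Zeng, Cai, Wang, Xiang, Zhang (2024). RL in Markov games with independent function approximation: Improved sample complexity bound under the local access model. *AISTATS*.
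- Foster, Golowich, Kakade (2023). Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*.
- Hart, Schmeidler (1989). Existence of correlated equilibria. *Mathematics of Operations Research*.
- Heller, Solan, Tomala (2012). Communication, correlation and cheap-talk in games with public information. *Games and Economic Behavior*.
- Jin, Liu, Wang, Yu (2021). V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Liu, Yu, Bai, Jin (2021). A sharp analysis of model-based reinforcement learning with self-play. *ICML*.
- Papadimitriou, Roughgarden (2008). Computing correlated equilibria in multi-player games. *JACM*.
- Peng, Rubinstein (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.
- Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
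- Song, Mei, Bai (2022). When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*.
- von Stengel, Forges (2008). Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*.
- Wang, Liu, Bai, Jin (2023). Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. *COLT*.

# Supplementary Materials

## A Proof of the Composition Theorem (Theorem 3.2)

A deviation $\psi$ of agent $i$ maps its view to a first action $\beta$ and continuations $(\xi_c)_{c\in\mathcal A}$. Its gain at $(a,\boldsymbol\theta)$, divided by $H$, is
$$\Gamma_\psi(a,\boldsymbol\theta)=Q^i(a,\theta_a)-Q^i(c,\xi_c,\theta_c^{-i})\in[-1,1],\qquad\text{where }c=(\beta,a^{-i}).$$

Fix any distribution over pairs $(i,\psi)$, and let $\Gamma$ be the corresponding average of $\Gamma_\psi$. All sets involved are finite. By the minimax theorem, it suffices to find one pair $(a,\boldsymbol\theta)$ such that
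$$a\in\mathcal E\quad\text{and}\quad\Gamma(a,\boldsymbol\theta)\le\epsilon'+5\zeta.\tag{A.1}$$

Below, $\mathbb E$ and $\Pr$ refer to a table whose entries are independent with law $\nu$.

Let $\phi_{i,b,b'}(\boldsymbol\theta)$ be the probability that the fixed distribution selects agent $i$ and a deviation that opens with $b'$ on the view determined by $(b,\boldsymbol\theta)$. This number depends only on $(\theta^i_c)_{c:\,c^i=b}$. Put
$$\tilde\phi=\phi+\rho\mathbf 1\in[\rho,2]^{\mathcal I},\qquad W_a=W_a(\tilde\phi(\boldsymbol\theta)),\qquad W=\sum_aW_a.$$

### A.1 Answering with Tree Weights

**Lemma A.1.** $\mathbb E\sum_aW_a\,\Gamma(a,\boldsymbol\theta)\le(\epsilon'+\zeta)\,\mathbb EW$.

*Proof.* A tree directed toward $a^j$ has no edge leaving $a^j$. Therefore
$$W_a\text{ depends only on the entries }\theta^j_c\text{ with }c^j\ne a^j.\tag{A.2}$$

Fix $a$ and $(i,\psi)$. By (A.2), $W_a$ is independent of $\theta_a$. So (3.1) gives
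$$\mathbb E\big[W_a\,Q^i(a,\theta_a)\big]\le\mathbb E\big[W_a\,(q^i(a,\theta^i_a)+\epsilon')\big].$$

Next fix $b'\in\mathcal A^i$, possibly equal to $a^i$, and let $c=(b',a^{-i})$. Since $c^j=a^j$ for all $j\ne i$, (A.2) shows that $W_a$ does not depend on $\theta_c^{-i}$. Neither do $\beta$ and $\xi_c$. Conditioning on everything except $\theta^{-i}_c$ gives
$$\mathbb E\big[W_a\mathbb 1[\beta=b']\,Q^i(c,\xi_c,\theta_c^{-i})\big]\ge\mathbb E\big[W_a\mathbb 1[\beta=b']\,q^i(c,\theta^i_c)\big].$$

Define the random losses $u^i(c)=q^i(c,\theta^i_c)$. Summing over $b'$ and $a$ and averaging over $(i,\psi)$, we obtain
$$\mathbb E\sum_aW_a\Gamma(a,\boldsymbol\theta)\le\epsilon'\,\mathbb EW+\mathbb E\sum_aW_a\langle\phi,g_u(a)\rangle.$$
With $\tilde\phi$ in place of $\phi$, the last sum vanishes for every table, by (3.2). This replacement changes each inner product by at most $\rho D=\zeta$. ∎

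### A.2 Answering with a Spread Distribution

**Lemma A.2.** Let $y$ be a fixed spread distribution, and let $\mathcal C$ be an event with $\Pr[\mathcal C]\ge\zeta(\rho/2)^{2D}$. Then
$$\mathbb E\Big[\sum_ay(a)\Gamma(a,\boldsymbol\theta)-\langle\phi(\boldsymbol\theta),g(y)\rangle\;\Big|\;\mathcal C\Big]\le\epsilon'+2\zeta.$$

*Proof.* Fix $(i,\psi)$. Let $\beta(b)$ be its first action on the view determined by $(b,\boldsymbol\theta)$, and define
$$X=\sum_ay(a)\big[\Gamma_\psi(a,\boldsymbol\theta)-\bar q^i(a)+\bar q^i(\beta(a^i),a^{-i})\big]-\epsilon'.$$
Averaging $X+\epsilon'$ over $(i,\psi)$ gives the quantity in the lemma. It therefore suffices to prove $\mathbb E[X\mid\mathcal C]\le2\zeta$.

Consider the sums
$$U=\sum_ay(a)\big[Q^i(a,\theta_a)-\mathbb E_\nu Q^i(a,\theta)\big],$$
$$U_{b,b'}=\sum_{a:\,a^i=b}y(a)\big[\bar q^i(c)-q^i(c,\theta^i_c)\big],\qquad c=(b',a^{-i}),$$
$$U_b=\sum_{a:\,a^i=b}y(a)\big[q^i(c,\theta^i_c)-Q^i(c,\xi_c,\theta^{-i}_c)\big],\qquad c=(\beta(b),a^{-i}).$$
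In $U_b$, the continuations $\xi_c$ are those chosen on the view determined by $(b,\boldsymbol\theta)$. By (3.1),
$$X\le U+\sum_b\big(U_{b,\beta(b)}+U_b\big).$$

Within each sum, distinct terms use distinct entries of the table. The terms of $U$ and $U_{b,b'}$ are thus independent and have mean zero. For $U_b$, condition on $(\theta^i_c)_{c\in\mathcal A}$. This fixes $\beta(b)$ and $\xi$, and the terms become independent with nonpositive means.

In every case, the term indexed by $a$ lies in an interval of length $y(a)$. By Hoeffding's inequality, each sum exceeds $\rho$ with probability at most $e^{-2\rho^2/\gamma}=e^{-2/\rho^2}$.

There are at most $2A^2$ sums. If none exceeds $\rho$, then $X\le(2A+1)\rho\le\zeta$. Since $X\le2$ always,
$$\mathbb E[X\mid\mathcal C]\le\zeta+\frac{4A^2e^{-2/\rho^2}}{\zeta(\rho/2)^{2D}}\le\zeta+\zeta\,(2/\rho)^{2D+2}e^{-2/\rho^2}\le2\zeta.$$
The last step uses $(2D+2)\ln(2/\rho)\le4D/\rho=4\zeta/\rho^2$. ∎

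### A.3 Combining the Two Answers

Let $\widetilde\Pr$ be the law on tables with density proportional to $W$. The function $W$ is a homogeneous polynomial in $\tilde\phi$ with nonnegative coefficients and degree at most $D$. Hence this density is at most $(2/\rho)^D$.

Let $\mathcal B$ be the event that $\tilde\phi(\boldsymbol\theta)$ violates (S1).

**Case 1: $\widetilde\Pr[\mathcal B]\le\zeta$.** Draw $\boldsymbol\theta$ from $\widetilde\Pr$ and then $a$ from $x_{\tilde\phi(\boldsymbol\theta)}$. By Lemma A.1, the mean of $\Gamma$ is at most $\epsilon'+\zeta$. Also, $a\notin\mathcal E$ with probability at most $2\zeta$. Conditioning on $a\in\mathcal E$ therefore raises the mean by at most $4\zeta$. This gives (A.1).

**Case 2: $\widetilde\Pr[\mathcal B]>\zeta$.** Then $\Pr[\mathcal B]\ge\zeta(\rho/2)^D$. Cover $[\rho,2]^{\mathcal I}$ by at most $(2/\rho)^D$ cubes of side $\rho$. On some event $\mathcal C\subseteq\mathcal B$ with $\Pr[\mathcal C]\ge\zeta(\rho/2)^{2D}$, the vector $\tilde\phi$ stays in a single cube.

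Choose a value $\phi^*$ that $\tilde\phi$ takes on $\mathcal C$. It violates (S1), so (S2) gives a spread $y$ on $\mathcal E$ with $\langle\phi^*,g(y)\rangle\le\zeta$. On $\mathcal C$ we have $\|\phi-\phi^*\|_\infty\le2\rho$, and hence $\langle\phi,g(y)\rangle\le3\zeta$. Lemma A.2 now yields
$$\mathbb E\Big[\sum_ay(a)\Gamma(a,\boldsymbol\theta)\;\Big|\;\mathcal C\Big]\le\epsilon'+5\zeta,$$
which again gives (A.1). This proves Theorem 3.2. ∎

## B Analysis of Find-Set (Theorem 4.1)

### B.1 Concentrated Stationary Distributions Move Slowly

**Lemma B.1.** Let $\phi,\phi'\in[\rho^2,2]^{\mathcal I}$ and $x_t=x_{(1-t)\phi+t\phi'}$. Let $B$ be the Hamming ball of radius $R$ around a most likely joint action $a_0$ of $x_0$. Suppose $t^*\le1$ and $\|x_t\|_2^2\ge\gamma/8$ for all $t\in[0,t^*]$. Then $x_{t^*}(B)\ge1-\gamma/8$.

*Proof.* For $t\le t^*$, the largest atom of $x_t$ has mass at least $\gamma/8$. Since $x_t$ is a product distribution,
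$$\sum_i\big(1-\max_bx^i_t(b)\big)\le-\ln\prod_i\max_bx_t^i(b)\le\Lambda.\tag{B.1}$$

Put $r=\rho^2/2$. Along the segment, the logarithmic derivative of each rate lies in
$$J_t=\Big[-\frac1{1-t+r},\ \frac1{t+r}\Big].$$
A tree has fewer than $A$ edges. So any nonempty sum of tree products has logarithmic derivative in $A\cdot J_t$.

The odds $x^i_t(b)/(1-x^i_t(b))$ are a ratio of two such sums. Writing $|J_t|$ for the length of $J_t$, we get
$$\Big|\frac{d}{dt}x^i_t(b)\Big|\le A|J_t|\,x^i_t(b)\big(1-x^i_t(b)\big)\le A|J_t|\big(1-\max_{b'}x^i_t(b')\big).$$

Let $f(t)=\sum_i(1-x_t^i(a^i_0))$ be the expected Hamming distance from $a_0$. By (B.1), $f(0)\le\Lambda$ and $|f'(t)|\le A\Lambda|J_t|$. Moreover,
$$\int_0^1|J_t|\,dt=2\ln(1+1/r)\le2\Lambda.$$
Thus $f(t^*)\le3A\Lambda^2\le R/6$.

The Hamming distance is a sum of independent Bernoulli variables. By Lemma F.2, it exceeds $R$ with probability at most $2^{-R}\le e^{-\Lambda}=\gamma/8$. ∎

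### B.2 The Returned Set Is Sufficient

**Suppose all $K$ rounds finish.** Then
$$\langle p_k,g(y_k)\rangle\le\rho/10+\rho^2D\le\rho/5\quad\text{for each }k.$$
By Lemma F.3, every coordinate of $g(\bar y)$, where $\bar y=\frac1K\sum_ky_k$, is at most
$$\rho/5+\eta+\frac{\ln D}{\eta K}\le\rho/2.$$
The distribution $\bar y$ is spread by convexity. For every $\phi\in[\rho,2]^{\mathcal I}$ we have $\langle\phi,g(\bar y)\rangle\le\rho D=\zeta$. So (S2) always holds.

**Suppose round $k$ returns $B$.** Fix $\phi\in[\rho,2]^{\mathcal I}$ and let $x_t=x_{(1-t)\phi_k+t\phi}$. If $\|x_t\|_2^2>\gamma/8$ on all of $[0,1]$, then Lemma B.1 gives (S1).

Otherwise, let $t^*>0$ be the first time at which $\|x_t\|_2^2=\gamma/8$. Let $y$ be $x_{t^*}$ conditioned on $B$. By Lemma B.1, $y$ is spread and lies within total variation distance $\gamma/8$ of $x_{t^*}$. Hence, for every $\phi'\in[0,2]^{\mathcal I}$,
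$$|\langle\phi',g(y)-g(x_{t^*})\rangle|\le D\gamma/2\le\rho/10.\tag{B.2}$$

Since $B$ was returned, $y$ is not acceptable, so $\langle\phi_k,g(y)\rangle>\rho/10$. By (B.2), $\langle\phi_k,g(x_{t^*})\rangle>0$. On the other hand, (3.2) says that
$$(1-t^*)\langle\phi_k,g(x_{t^*})\rangle+t^*\langle\phi,g(x_{t^*})\rangle=0.$$
Therefore $\langle\phi,g(x_{t^*})\rangle\le0$. A second use of (B.2) gives $\langle\phi,g(y)\rangle\le\rho/10\le\zeta$, which is (S2).

### B.3 Number of Queries

Consider one attempt in Step 2, with $n=\lceil8/\gamma\rceil$ samples and empirical distribution $y$.

- We have $\mathbb E\|y\|_2^2\le\gamma/8+1/n\le\gamma/4$. So $y$ fails to be spread with probability at most $1/4$.
- For each sample $a$, the value $\langle\phi_k,g(a)\rangle$ lies in $[-2,2]$ and has mean zero by (3.2). By Chebyshev's inequality, the average exceeds $\rho/10$ with probability at most $400/(n\rho^2)\le50\rho^2\le1/4$.

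Thus Step 2 needs at most two attempts in expectation, each costing at most $n\cdot mA$ queries. Step 3 queries a ball of radius $R+1$, which has at most $(mA)^{R+1}$ elements. Multiplying by $K$ proves Theorem 4.1. ∎

## C Proof of Theorem 4.2

### C.1 With Queries

We first check that Algorithm 1 needs only queried values. The invariant is the following.

> If $\pi\in\operatorname{supp}\mu_s$ and one agent changes its plan arbitrarily, then play from $s$ meets only queried state-action pairs.

Indeed, the first joint action $c$ is a neighbor of an element of $\mathcal E_s$. The other agents then follow $\theta_c\in\operatorname{supp}\nu$, so the invariant for the next layer applies. The same argument covers every pair $(a,\boldsymbol\theta)$ with $a\in\mathcal E_s$. Hence the queries determine both the linear program in Step 3 and the functions $v^i_{\mu_s}$.

The gap is zero at the terminal state. By Theorems 3.2 and 4.1, each layer adds at most $5\zeta H$. The final gap is at most $5\zeta H^2\le\epsilon$, and Theorem 4.1 gives the number of queries.

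### C.2 With Episodes

Put $p=\epsilon/(6HS)$. The learner keeps a set $\mathcal K$ of states, initially $\{s_1\}$. For each of them it stores a distribution over plan profiles that visits it with probability at least $p$.

Let $M_{\mathcal K}$ be the game that ends, with no further loss, on entering a state outside $\mathcal K$. Formally, play then passes through one zero-loss dummy state per layer. Each phase has two steps.

1. **Solve.** Run Algorithm 1 with accuracy $\epsilon/4$ on an empirical version of $M_{\mathcal K}$, in which each transition is replaced by the empirical law of $n$ fresh samples. Only queried pairs are sampled. To sample $(s,a)$, replay the distribution stored for $s$ and play $a$ on reaching $s$.

2. **Test.** Extend the resulting $\mu$ by a default action once play has left $\mathcal K$. Run it for $O(p^{-2}\log(2S))$ episodes. If some state outside $\mathcal K$ has visit frequency above $2p$, add it to $\mathcal K$, store $\mu$ for it, and start a new phase. Otherwise output $\mu$.

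There are at most $S$ phases.

For the analysis, regard the samples for all pairs as drawn at the start of each phase. Take $n=O(H^4\epsilon^{-2}(S+m\log A))$. Apply Hoeffding's inequality with a union bound over phases, state-action pairs and sets of next states. With probability at least $0.9$, every empirical transition is within total variation distance $\epsilon/(8H^2)$ of the truth. Then the loss of every plan profile is accurate to $\epsilon/8$, so $\mu$ has gap at most $\epsilon/2$ in $M_{\mathcal K}$.

With probability at least $0.9$, all measured frequencies are accurate to $p$. Then the stored distributions are valid, and the final $\mu$ leaves $\mathcal K$ with probability at most $3pS=\epsilon/(2H)$. Passing from $M_{\mathcal K}$ to the true game raises the loss from obeying by at most $\epsilon/2$. It cannot lower the loss of any deviation. So $\mu$ is an $\epsilon$-NFCE.

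While the stored distributions are valid, a query costs at most $n/p$ episodes in expectation. We stop the algorithm at ten times the resulting bound on the expected total, which adds at most $0.1$ to the failure probability. The success probability is at least $0.7$. ∎

## D Proofs of Theorems 5.1 and 5.2

**Step 1: $\sigma$ is a Markov CE of $M$.** Take an action modification for agent $i$. Compare applying it to the executed action in $M$ with applying it to the intended action in $M_\alpha$. These two processes can be coupled to agree unless agent $i$ itself trembles, which has probability at most $\alpha H$. The losses from obeying are the same in both games. So $\sigma$ is a Markov CE of $M$ with error at most $\epsilon/3+\alpha H^2=2\epsilon/3$.

**Step 2: $\sigma$ has small atoms.** Given the intended joint action, the executed actions are independent. Each takes any given value with probability at most $1-\alpha/2$. Hence
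$$\sigma(a^{-i}\mid s,a^i)\le(1-\alpha/2)^{m-1}\le\tau,\qquad\text{where }\tau=\frac{\epsilon^2}{9H^4A}.$$

**Step 3: seeing the whole plan is worth little.** Let $V(s)$ be agent $i$'s least loss under action modifications. With $b$ denoting its recommendation at $s$ and $c=(b',a^{-i})$,
$$V(s)=\mathbb E_b\min_{b'}\sum_{a^{-i}}\sigma(a^{-i}\mid s,b)\Big[\ell^i(s,c)+\sum_{s'}\mathbb P(s'\mid s,c)V(s')\Big].$$

Let $v_s(\pi^i)$ be its least conditional loss from $s$ under $\mu[\sigma]$, given its whole plan. Draws at different histories are independent, so
$$v_s(\pi^i)=\min_{b'}\sum_{a^{-i}}\sigma(a^{-i}\mid s,b)\Big[\ell^i(s,c)+\sum_{s'}\mathbb P(s'\mid s,c)\,v_{s'}(\pi^i_{c,s'})\Big].$$
Here $\pi^i_{c,s'}$ is the part of the plan that follows $(c,s')$.

In the second formula, the brackets lie in $[0,H]$ and are independent of each other and of $b$. For fixed $b$ and $b'$, the sum is therefore sub-Gaussian with variance proxy $H^2\tau/4$. So the expected minimum over $b'$ is at least the minimum of the expectations minus $H\sqrt{\tau\ln A}$. By induction over the layers,
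$$\mathbb E\,v_{s_1}\ge V(s_1)-H^2\sqrt{\tau\ln A}\ge V(s_1)-\epsilon/3.$$

Obeying $\mu[\sigma]$ gives the same loss as obeying $\sigma$. Together with Step 1, this proves Theorem 5.1. ∎

For Theorem 5.2, the case $m\ge m_0$ follows from Theorem 5.1 and the algorithm of Cui et al. (2023). If $m<m_0$, then $mAH/\epsilon\le(AH/\epsilon)^{O(1)}$, and Theorem 4.2 gives the stated bound. ∎

## E Proof of Proposition 5.3

Write $|x|^2=\frac1n\sum_ix_i^2$. We use the following lower bound (Rubinstein, 2016; see also the discussion after Theorem 3 of Anagnostides et al., 2026b).

> There is a constant $\epsilon_0>0$ such that, given oracle access to a $(1/\epsilon_0)$-Lipschitz map $f:[0,1]^n\to[0,1]^n$, finding $x$ with $|f(x)-x|\le\epsilon_0$ with probability $2/3$ requires $2^{\Omega(n)}$ queries.

**The game.** There are $2n$ agents, $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$. Their actions form the grid $\{0,\kappa,\dots,1\}$ for a small constant $\kappa$. Set $\epsilon=\kappa^2/n$.

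1. From the initial state, play moves to a uniformly random state $i\in[n]$.
2. At state $i$, agent $X_i$ chooses $z_i$ and loses $(1-z_i)^2/8$. Play moves to a state $s^*$ with probability $(1+z_i)/2$, and to a zero-loss state otherwise.
3. At $s^*$, the two groups choose vectors $x$ and $y$. Agent $Y_i$ loses $(y_i-f_i(x))^2$, and agent $X_i$ loses $\frac12(1-y_i)+\frac\kappa2(x_i-y_i)^2$.

All other losses are zero. One query to $f$ simulates an episode.

**Extracting a fixed point.** Consider a state-independent $\epsilon$-NFCE. The probability of reaching $s^*$ is at least $1/2$ and is independent of $(x,y)$. Put $\bar y_i=\mathbb E[y_i\mid x_i]$. Deviating at $s^*$ to the rounded conditional mean shows that
$$\mathbb E(x_i-\bar y_i)^2\le\kappa^2+4\epsilon/\kappa\le5\kappa,$$
$$\mathbb E\big(y_i-\mathbb E[f_i(x)\mid y_i]\big)^2\le\kappa^2+2\epsilon\le3\kappa.$$

Up to terms that do not involve $z_i$, the loss of $X_i$ is
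$$\frac1n\Big[\frac18(z_i-y_i)^2+\frac\kappa4z_i(x_i-y_i)^2\Big].$$
The deviation that replaces $z_i$ by $x_i$ therefore gives
$$\mathbb E(z_i-y_i)^2-\mathbb E(x_i-y_i)^2\le8n\epsilon+2\kappa\le10\kappa.$$
By independence, $\mathbb E(z_i-y_i)^2\ge\operatorname{Var}y_i$. Also,
$$\mathbb E(x_i-y_i)^2=\mathbb E(x_i-\bar y_i)^2+\operatorname{Var}y_i-\operatorname{Var}\bar y_i.$$
Hence $\operatorname{Var}\bar y_i\le15\kappa$.

Let $x^*=\mathbb Ey$. The bounds above give $\mathbb E|x-x^*|^2\le40\kappa$ and $|x^*-\mathbb Ef(x)|\le\sqrt{3\kappa}$. For small enough $\kappa$,
$$|f(x^*)-x^*|\le\sqrt{3\kappa}+\sqrt{40\kappa}/\epsilon_0\le\epsilon_0.$$
Thus the output determines an approximate fixed point of $f$, so $2^{\Omega(n)}$ episodes are necessary. ∎

## F Auxiliary Lemmas

**Lemma F.1 (Balance).** Identity (3.2) holds for every positive $\phi$ and every $u$.

*Proof.* The Markov chain tree theorem states that
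$$\sum_{b'\ne b}T^i_b\,\phi_{i,b,b'}=\sum_{b'\ne b}T^i_{b'}\,\phi_{i,b',b}.$$
Indeed, both sides sum the weights of the connected directed graphs in which every vertex has one outgoing edge and the unique cycle passes through $b$. In (3.2), the coefficient of $u^i(b,a^{-i})$ is $\prod_{j\ne i}T^j_{a^j}$ times the difference of these two sides. It is therefore zero. ∎

The remaining two lemmas are standard.

**Lemma F.2 (Chernoff Bound).** If $Z$ is a sum of independent Bernoulli variables and $R\ge6\,\mathbb EZ$, then $\Pr[Z\ge R]\le2^{-R}$.

**Lemma F.3 (Exponential Weights).** Let $g_1,\dots,g_K\in[-1,1]^{\mathcal I}$ and $0<\eta\le1$. Let $p_k\in\Delta(\mathcal I)$ be proportional to $\exp(\eta\sum_{j<k}g_j)$. Then
$$\max_{e\in\mathcal I}\sum_kg_{k,e}\le\sum_k\langle p_k,g_k\rangle+\frac{\ln|\mathcal I|}{\eta}+\eta K.$$
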